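# A Short Proof of the Max-Trace Guarantee for Tuning Hyperparameters in Clustering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Without labels, it is hard to say which of several clusterings of a dataset is best. Fan, Yue, Sarkar and Wang (2019) proposed to keep the one that maximizes a trace criterion, and their main theorem bounds the error of this choice under weak assortativity. In this paper, we prove that theorem in a few lines, with the same hypotheses and the same constant. We subtract a multiple of the true clustering matrix from the population similarity matrix and observe that the maximum of each row stays on the true cluster. The theorem follows because an average cannot exceed a maximum. We also shorten the proofs that the cross-validated version of the method finds the number of communities in two network models.

## 1 Introduction

Most clustering algorithms depend on a hyperparameter, such as a kernel bandwidth or the weight of a penalty, and there are usually no labels with which to validate it. Fan et al. (2019) address this with a rule called MATR (MAx-TRace). It runs the algorithm at each candidate value and keeps the output whose normalized clustering matrix has the largest inner product with an observed similarity matrix. Their main theorem, Theorem 1, says that if some candidate scores almost as well as the truth, then the selected clustering is close to the truth. A cross-validated variant, MATR-CV, selects the number of clusters.

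The difficulty in the main theorem is to turn a small loss in the criterion into a small distance between clusterings. The original proof expands both quantities over the blocks of the true partition and compares the expansions. We show that neither expansion is needed. Our contributions are the following.

1. For **hyperparameter tuning**, we prove the main theorem at full strength from one comparison of matrix entries. The proof uses no auxiliary lemma, no sums over blocks and no outside result.

2. For **model selection**, we simplify the two accompanying consistency proofs:

   (a) for the Stochastic Blockmodel (SBM), the same comparison handles underfitting and overfitting together;

   (b) for the Mixed Membership Stochastic Blockmodel (MMSB), second moments replace the concentration and matrix perturbation arguments.

The first item does not depend on the second. The second, like the original analysis, takes as input a guarantee for the clustering algorithm when it is given the true number of clusters.

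### 1.1 Related Work

**Error bounds from a trace criterion:** The inequality behind the main theorem is known, and we claim only the shorter proof. Guédon and Vershynin (2016) analyze a semidefinite program (SDP) by comparing its objective with a reference objective. Mixon et al. (2017) carry this out for the relaxation of Peng and Wei (2007). Yan and Sarkar (2021, Lemma 1) give a bound for weakly assortative reference matrices, with the constant that appears below. The proof of Fan et al. (2019) introduces three families of weights and rearranges weighted sums over blocks.

A shorter route can be assembled from the literature. One bounds the loss in the criterion from below by the mass that a candidate places outside the true blocks. One then bounds the distance from above by the same mass, using a block identity such as that in Chen and Yang (2021, Lemma C.1). Our proof removes this intermediate quantity and both computations.

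The closest argument is that of Mixon et al. (2017). Their Lemma 1 uses row averages to show that the truth optimizes the reference objective, and their Section 3 reduces the squared distance to an inner product. We borrow both ideas. For the quantitative bound they go on to a separate block decomposition. Our observation is that the averaging argument, applied to a shifted matrix, already gives the sharp bound.

The principle that an optimum should survive a perturbation of the objective is familiar from Bilu and Linial (2012). Vu and Lei (2013, Lemma 4.2) prove a spectral analogue of the inequality. Li and Cao (2026) relate objective gaps to misclassification under a geometric separation condition.

**Model selection in network models:** Cross-validation by node splitting was studied by Chen and Lei (2018). The procedure MATR-CV, and the division of its analysis into underfitting, overfitting and estimation errors, are due to Fan et al. (2019). Our bound on the MMSB estimation error adapts a standard device from the analysis of randomized range finders (Halko et al., 2011).

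Section 2 fixes the setting. Section 3 contains the main theorem and Section 4 the results on model selection. Section 5 is a brief discussion, and complete proofs are in the Appendix.

## 2 Preliminaries and Notations

### 2.1 Notations

The $n$ data points fall into $r\ge2$ true clusters $C_1,\dots,C_r$ of sizes $m_1,\dots,m_r$, and $\pi_{\min}=\min_k m_k/n$. A partition with binary membership matrix $Z$ has *normalized clustering matrix* $X=Z(Z^TZ)^{-1}Z^T$. Thus $X_{ij}=1/m$ if $i$ and $j$ share a cluster of size $m$, and $X_{ij}=0$ otherwise. We write $\mathcal X_r$ for the set of these matrices with $r$ clusters, and $Z_0,X_0$ for the true ones. Every $X\in\mathcal X_r$ has $\|X\|_F^2=r$ and is *row-stochastic*: its entries are nonnegative and each row sums to one.

We use $\langle M,N\rangle=\sum_{ij}M_{ij}N_{ij}$ for the inner product, $\|M\|$ for the operator norm and $\sigma_r(M)$ for the $r$-th largest singular value. For positive quantities, $a\ll b$ means that $a/b\to0$ in probability. An event holds w.h.p. if its probability tends to one.

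### 2.2 Problem setup and motivation

We observe a similarity matrix $\hat S=S+R$, where $S$ is a population matrix and the noise $R$ is arbitrary.

**Weak assortativity:** We call $S$ weakly assortative if $S_{ij}=a_{kk}$ for all $i,j\in C_k$ and

$$p_{\rm gap}:=\min_k\Big(a_{kk}-\max_{i\in C_k,\ j\notin C_k}S_{ij}\Big)>0 .$$

Entries between different clusters need not be blockwise constant or nonnegative.

**Network models:** These are used only in Section 4. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli$(P_{ij})$ given $P=\Theta B\Theta^T$. Here $B\in[0,1]^{r\times r}$ is symmetric, and $\rho$ denotes its largest entry. In the SBM, $\Theta=Z_0$. In the MMSB, the rows of $\Theta$ are independent Dirichlet vectors with fixed parameters, apart from one pure node (a standard basis vector) per community.

**Trace criterion:** A candidate $X$ receives the score $\langle\hat S,X\rangle$. For any matrix $M$ and any row-stochastic $X$, the number $\langle M,X\rangle$ is a sum of weighted averages, one for each row of $M$. This is the only property of the criterion that the main proof uses.

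## 3 Hyperparameter tuning with known $r$

Given a hyperparameter $\lambda$, a clustering algorithm $\mathscr A$ returns a partition with normalized clustering matrix $\hat X_\lambda\in\mathcal X_r$. MATR returns the partition at

$$\lambda^*\in\arg\max_{\lambda\in\{\lambda_1,\dots,\lambda_T\}}\langle\hat S,\hat X_\lambda\rangle .$$

**Theorem 1** (Fan et al., 2019, Theorem 1). *Let $\hat S=S+R$ with $S$ weakly assortative, and put $\tau=n\pi_{\min}p_{\rm gap}$. If some candidate $\lambda_0$ satisfies $\langle\hat S,\hat X_{\lambda_0}\rangle\ge\langle S,X_0\rangle-\epsilon$, then*

$$\|\hat X_{\lambda^*}-X_0\|_F^2\le\frac2\tau\Big(\epsilon+\sup_{X\in\mathcal X_r}|\langle R,X\rangle|\Big).$$

The reason is that subtracting $\tau X_0$ from $S$ lowers the within-cluster entries by at most $p_{\rm gap}$ and leaves the others unchanged. So $X_0$ still maximizes the population criterion after the subtraction, and this statement rearranges into the theorem. The full proof is in Appendix A.

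**Remark 2.**

1. The constant is optimal. Take clusters of equal size, $S=Z_0Z_0^T=\tau X_0$, $R=0$, a single candidate $X$ and $\epsilon=\langle S,X_0-X\rangle$. Then equality holds.
2. The proof gives the bound with $\langle R,\hat X_{\lambda^*}\rangle$ in place of the supremum.
3. The applications of Fan et al. to SDP penalties and kernel bandwidths (their Corollaries 2 and 4) use Theorem 1 only through its statement, so they carry over unchanged.

## 4 Hyperparameter tuning with unknown $r$

MATR-CV splits the nodes at random into a training set and a test set, in fixed positive proportions. The indices $1$ and $2$ refer to these sets. Thus $A^{11}$ is the training graph, $A^{22}$ is the test graph, and $A^{21}$ holds the edges between them. For each candidate number of clusters $k$, the procedure does the following.

1. It runs $\mathscr A$ on $A^{11}$ with $k$ clusters.
2. It estimates the memberships of the test nodes from this output and $A^{21}$. We write $\hat X_k$ for the orthogonal projection onto the column space of the estimate, so that $\hat X_k$ has rank at most $k$.
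3. It computes $l_k=\langle\hat S^{22},\hat X_k\rangle$, where $\hat S^{22}$ is a similarity matrix built from $A^{22}$.

The split selects the smallest $k$ with $l_k\ge\max_{k'}l_{k'}-\Delta$, for a threshold $\Delta>0$. The output is the median of the selections over repeated splits. In this section $r$ is fixed, the candidates are bounded and include $r$, and $\Delta$ may depend on the data.

### 4.1 Model selection for SBM

Here $\hat S^{22}=A^{22}$. Each test node joins the training cluster to which it has the highest edge density.

**Theorem 3.** *Consider an SBM in which $P$ is weakly assortative with $p_{\rm gap}=\Omega(\rho)$, $\pi_{\min}=\Omega(1)$ and $n\rho/\log n\to\infty$. Suppose that $\mathscr A$, given $k=r$, recovers the training partition w.h.p. If $\sqrt\rho\ll\Delta\ll n\rho$, then MATR-CV returns $r$ w.h.p.*

The inequality behind Theorem 1 shows that no candidate beats the truth in the population, and that using too few clusters costs $\Omega(n\rho)$. The scores fluctuate by only $O_P(\sqrt\rho)$. See Appendix B.2.

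**Remark 4.**

1. Theorem 8 of Fan et al. takes $\mathscr A$ to be spectral clustering of the solution of
$$\max\{\langle A,X\rangle:\ X\succeq0,\ X\ge0,\ X\mathbf 1=\mathbf 1,\ \operatorname{trace}X=k\}.$$
For $k=r$, Yan et al. (2018, Theorem 2) show that the solution is $X_0$ with probability at least $1-1/n$ whenever
$$p_{\rm gap}\ge C\left(\sqrt{\frac{\rho\log n}{n\pi_{\min}}}+\frac{\sqrt{n\rho}}{n\pi_{\min}}\right),$$
for a sufficiently large constant $C$. The training graph meets this condition w.h.p.
2. The threshold in their Theorem 8 has order $\sqrt{\log n}$, which lies in our range. The condition $p_{\rm gap}=\Omega(\rho)$ is not displayed in their statement, but their proof uses it.

### 4.2 Model selection for MMSB

As in Appendix B.3 of Fan et al., take $\hat S^{22}=(A^{22})^2-\operatorname{diag}((A^{22})^2)$. The algorithm returns $\hat\Theta_1$ and $\hat B$, and the test memberships are estimated by

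$$\hat\Theta_2=A^{21}\hat\Theta_1(\hat\Theta_1^T\hat\Theta_1)^{-1}\hat B^{-1},$$

with pseudoinverses where necessary.

**Theorem 5.** *Consider an MMSB with $\sigma_r(B)=\Omega(\rho)$ and $n\rho\to\infty$. Suppose that for $k=r$, after relabeling the communities,*

$$\|\hat\Theta_1-\Theta_1\|_F=o_P(\sqrt n),\qquad\|\hat B-B\|_F=o_P(\rho).\tag{1}$$

*If $n\rho\ll\Delta\ll(n\rho)^2$, then MATR-CV returns $r$ w.h.p.*

The score depends on $\hat\Theta_2$ only through its column space, which is w.h.p. that of $A^{21}\hat\Theta_1$ when $k=r$. The errors in the two estimated inverses therefore never need to be bounded. See Appendix B.3.

**Remark 6.**

1. Theorem 10 of Fan et al. uses the algorithm SPACL and assumes $\eta_n:=(\log n)^{1+\xi}/\sqrt{n\rho}\to0$ for some $\xi>0$. It relies on Mao et al. (2021, Corollary 3.7), by which the two errors in (1) are w.h.p. $O(\eta_n\sqrt n)$ and $O(\eta_n\rho)$. This gives (1). That result needs a pure node from each community in the graph to which it is applied. Both there and here, this is the training graph.
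2. Their statement gives the threshold in $O(\cdot)$ notation, and their proof takes it of order $(n\rho)^{3/2}(\log n)^{1+\xi}=\eta_n(n\rho)^2$. This choice lies in our range.

## 5 Discussion

The guarantee for MATR reduces to one fact: the true clustering still maximizes the criterion when $S$ is replaced by $S-\tau X_0$. This also explains the value of $\tau$, since the subtraction costs $\tau/m_k$ per entry in cluster $k$ and the gap can absorb $p_{\rm gap}$.

For MATR-CV, the shorter proofs also give explicit ranges of valid thresholds. We have treated a bounded number of candidates, as in the original theorems, and have not sought rates for the failure probability.

## Appendix

Appendix A proves the main theorem. Appendix B proves the two results on model selection.

## A Proof of the result in Section 3

**Proof of Theorem 1.** Put $M=S-\tau X_0$. For $i,j\in C_k$ and $j'\notin C_k$, the bound $\tau\le m_kp_{\rm gap}$ gives

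$$M_{ij}=a_{kk}-\tau/m_k\ \ge\ a_{kk}-p_{\rm gap}\ \ge\ S_{ij'}=M_{ij'} .$$

So each row of $X_0$ puts all its weight on maximal entries of the same row of $M$. An average cannot exceed a maximum, so $\langle M,X\rangle\le\langle M,X_0\rangle$ for every row-stochastic $X$. That is,

$$\tau\langle X_0,X_0-X\rangle\le\langle S,X_0-X\rangle.\tag{2}$$

Take $X=\hat X_{\lambda^*}$. Then $\|X\|_F=\|X_0\|_F$ and $\langle\hat S,X\rangle\ge\langle\hat S,\hat X_{\lambda_0}\rangle\ge\langle S,X_0\rangle-\epsilon$. Hence

$$\frac\tau2\|X-X_0\|_F^2=\tau\langle X_0,X_0-X\rangle\le\langle S,X_0-X\rangle\le\epsilon+\langle R,X\rangle.\qquad\blacksquare$$

## B Proofs of the results in Section 4

### B.1 Two common steps

**Selection.** This step is the argument of Fan et al. (2019, Theorem 6). Suppose that, for some possibly random $c,g,e$,

$$l_k\le c+e\ \ \text{for all }k,\qquad l_k\le c-g+e\ \ \text{for }k<r,\qquad l_r\ge c-e.\tag{3}$$

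If $2e\le\Delta<g-2e$, then $l_r\ge\max_kl_k-\Delta$, while $l_k<l_r-\Delta$ for $k<r$. So the split selects $r$. If each split errs with probability at most $q$, the median errs with probability at most $2q$, by Markov's inequality. It therefore suffices to treat one split.

**Second moments.** Expectations below are conditional on $\Theta$ and the split. Let $W=A-\mathbb EA$, and let $V$ be $W^{22}$ or $W^{12}$. For fixed matrices $H$ of compatible size,

$$\mathbb E\|HV\|_F^2\le n\rho\|H\|_F^2,\qquad\mathbb E\langle H,W^{22}\rangle^2\le2\rho\|H\|_F^2.\tag{4}$$

The first bound holds because $V$ has at most $n$ columns, each with independent centered entries of variance at most $\rho$. The second follows from $\langle H,W^{22}\rangle=\sum_{i<j}(H_{ij}+H_{ji})W^{22}_{ij}$.

Given $\Theta$ and the split, $\hat X_k$ is independent of $W^{22}$ and $\hat\Theta_1$ is independent of $W^{12}$. We may thus treat these estimates as fixed when applying (4). We also write $A^{22}=P^{22}-D+W^{22}$, where $D=\operatorname{diag}(P^{22})$ has $\|D\|\le\rho$.

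### B.2 Proof of Theorem 3

By Chebyshev's inequality for the hypergeometric distribution, w.h.p. each cluster has $\Omega(n)$ nodes on each side of the split. Let $X_0$ and $\tau=\Omega(n\rho)$ now refer to the test nodes, and put $c=\langle P^{22},X_0\rangle$.

The inner product of two orthogonal projections is at most the smaller of their ranks. So (2), applied with $S=P^{22}$, gives

$$\langle P^{22},\hat X_k\rangle\le c-\tau\big(r-\langle X_0,\hat X_k\rangle\big)\le c-\tau\max(r-k,0).$$

By (4) and $0\le\langle D,\hat X_k\rangle\le k\rho$, we have $l_k=\langle P^{22},\hat X_k\rangle+O_P(\sqrt\rho)$.

For $k=r$ we argue as Fan et al. do. Consider the edge density from a test node in $C_a$ to the training nodes in $C_b$. By Bernstein's inequality, it is within $p_{\rm gap}/3$ of $B_{ab}$ except with probability $e^{-\Omega(n\rho)}$. Since $n\rho/\log n\to\infty$, this holds w.h.p. for all test nodes and all $b$ at once. If the training partition is also correct, every test node joins its true cluster. Hence $\hat X_r=X_0$ w.h.p.

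There are boundedly many candidates, so (3) holds w.h.p. with $g=\tau$ and $e=O_P(\sqrt\rho)$. $\blacksquare$

### B.3 Proof of Theorem 5

The second moment matrix of a Dirichlet vector is positive definite. By the law of large numbers, $\sigma_r(\Theta_1)$ and $\sigma_r(\Theta_2)$ are therefore $\Omega(\sqrt n)$ w.h.p. Write $X=\hat X_k$ and $Q=P^{22}=\Theta_2B\Theta_2^T$. Then $\|Q\|_F\le n\rho$, and $\sigma_r(Q)\ge\sigma_r(\Theta_2)^2\sigma_r(B)=\Omega(n\rho)$ w.h.p.

**All candidates.** Let $d_i$ be the degree of node $i$ in the test graph. Then

$$l_k=\|XA^{22}\|_F^2-\sum_iX_{ii}d_i .$$

The sum is nonnegative and has mean at most $kn\rho$. Moreover,

$$\|XA^{22}\|_F^2-\|XQ\|_F^2=2\langle XQ,W^{22}\rangle-2\langle XQ,XD\rangle+\|XW^{22}-XD\|_F^2 .$$

Each term on the right is $O_P(n\rho)$, by (4) and the bounds $\|XQ\|_F\le n\rho$ and $\|XD\|_F\le\rho\sqrt k$. Since $X$ is an orthogonal projection, it follows that

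$$l_k=\|Q\|_F^2-\|(I-X)Q\|_F^2+O_P(n\rho).\tag{5}$$

**The case $k<r$.** The column space of $Q$ has dimension $r$, so it contains a unit vector $u$ with $Xu=0$. Hence

$$\|(I-X)Q\|_F\ge\|u^TQ\|\ge\sigma_r(Q)=\Omega(n\rho).$$

**The case $k=r$.** By (1), $\|\Theta_1^T\hat\Theta_1-\Theta_1^T\Theta_1\|=o_P(n)$. So w.h.p. the matrix $G=B\Theta_1^T\hat\Theta_1$ is invertible, with $\|G^{-1}\|=O(1/(n\rho))$. In particular $\hat\Theta_1$ has full column rank. By (1), $\hat B$ is also invertible w.h.p. Thus $X$ projects onto the column space of

$$A^{21}\hat\Theta_1=\Theta_2G+W^{21}\hat\Theta_1 .$$

Multiplying by $I-X$ gives $(I-X)\Theta_2=-(I-X)W^{21}\hat\Theta_1G^{-1}$. By (4) and $\|\hat\Theta_1\|_F^2=O_P(n)$,

$$\|(I-X)Q\|_F\le\|W^{21}\hat\Theta_1\|_F\,\|G^{-1}\|\,\|B\Theta_2^T\|=O_P\Big(n\sqrt\rho\cdot\frac1{n\rho}\cdot\rho\sqrt n\Big)=O_P(\sqrt{n\rho}).$$

Substituting the two cases into (5) shows that (3) holds w.h.p. with $c=\|Q\|_F^2$, $g=\sigma_r(Q)^2=\Omega(n^2\rho^2)$ and $e=O_P(n\rho)$. $\blacksquare$
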